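# The Cost of a Sliding Window in Statistical Arbitrage for Multiple Co-Integrated Stocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article measures the long-term growth that is lost when a statistical arbitrage portfolio may depend only on the returns of the last $L$ days. The setting is the frictionless model of Li and Papanicolaou, with $d$ stocks, $m<d$ untraded factors, stationary non-degenerate Ornstein-Uhlenbeck spreads, and power utility with exponent $\gamma<0$. We optimise over all sliding-window rules, including non-linear and time-dependent rules that know the true parameters. For market-neutral portfolios and a common mean-reversion speed, we find the optimal certainty-equivalent growth rate exactly, for every $L$, through Kepler's equation. For arbitrary speeds and correlations, the market-neutral loss is $(d-m)c(\gamma)/L+O(L^{-2})$, with an explicit $c(\gamma)$ that depends on no market parameter. Without the neutrality constraint, the loss is bounded by the corresponding expressions with $d-m$ and $d$. The best weights are Bessel functions. By contrast, inserting a flat average of the spreads into the steady-state portfolio gives expected utility $-\infty$ when $\gamma<-\pi^2/4$ and the window and horizon are long enough.

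**AMS Subject Codes:** 91G10, 93E20, 60G15.

## 1 Introduction

Statistical arbitrage is usually run on a sliding window. A trader regresses recent stock returns on factor returns, cumulates the residuals into spreads, trades these spreads for a short time, and then repeats the procedure after discarding the oldest data. The control theory behind such portfolios instead assumes that the distance of each spread from its long-term mean is known.

Both sides appear in Li and Papanicolaou (2019). They solve Hamilton-Jacobi-Bellman (HJB) equations for unconstrained and market-neutral portfolios and obtain a certainty-equivalent growth rate $g$. Their backtests use windows of about one year and prove sensitive to estimation. This raises the question of how close to $g$ a sliding-window method could come, given the best possible estimators and trading rule.

Let $g_L$ be the best growth rate among all strategies that use only the last $L$ units of time of returns. Throughout, $\gamma<0$, the covariance matrices of spreads and factors are positive definite, and the loading matrix has rank $m<d$. We write
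$$q=-\gamma,\qquad R=1+q,\qquad \psi=\arctan\sqrt q .$$

Our first result is an exact solution. Suppose that the portfolio is market neutral and all spreads revert at speed $\delta_0$. Then, for every $L>0$,
$$g-g_L=(d-m)\frac{\delta_0\sqrt R}{4q}\Big(2(1-\cos\varphi)+(\psi-\varphi)\sin\varphi\Big), \tag{1.1}$$
where $\varphi\in(0,\psi)$ is the unique root of Kepler's equation
$$\varphi+\frac{\delta_0L}{2\sqrt R}\sin\varphi=\psi . \tag{1.2}$$
For $\gamma=-70$, as in the backtests, with their longest window of 266 days and a mean-reversion time of eight days, this loss is 40% of the growth due to mean reversion.

Our second result allows arbitrary speeds and correlations. Let $n=d-m$ for market-neutral portfolios and $n=d$ for unconstrained ones. Then
$$\frac{(d-m)\,c(\gamma)}{L}-O(L^{-2})\le g-g_L\le\frac{n\,c(\gamma)}{L},\qquad c(\gamma)=\frac12\Big(\frac{\psi}{\sin\psi}\Big)^2 . \tag{1.3}$$
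Under market neutrality the two sides agree to first order, so the leading loss depends on the market only through $d-m$.

Two further results concern estimation. If the regression intercept is unknown, the worst-case market-neutral loss is at least $2(d-m)/L-O(L^{-2})$. If the mean of the spreads is estimated by a flat average and $\gamma<-\pi^2/4$, the steady-state portfolio has expected utility $-\infty$ for long windows and horizons, even when every other parameter is exact.

### 1.1 Overview of Related Work

The factor model originates with Avellaneda and Lee (2010). Lee and Papanicolaou (2016) treat a pair with a hidden mean level, using a filter with unlimited memory. Moving-average rules of a prescribed form are analysed by Zhu and Zhou (2009) and Lorig, Zhou and Zou (2019), and Eccles and Lee (2026) derive exponential averages from optimal filtering. We know of no earlier solution of the power-utility problem over all rules with a given finite memory.

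The closest work is on delayed information in Gaussian markets, by Dolinsky and Zuk (2023) and Dolinsky (2025, 2026). There the utility is exponential and the most recent prices are hidden. The last of these papers finds the long-term rate for one Ornstein-Uhlenbeck asset and shows that a natural plug-in rule has infinite loss. We share with this work the use of a Gaussian dual measure, and the detection of infinite loss along one sinusoidal direction. A delayed trader still accumulates information, whereas the information sets of a sliding window are not nested.

Our problem is therefore a static team problem. Linear rules are known to be optimal for finite Gaussian teams with suitable exponential-quadratic costs (Krainak, Speyer and Marcus, 1982), and finite filters for such costs have been computed numerically (Vikalo et al., 2000). The new step here is an explicit saddle point. The change of measure in Section 2.2 is standard in long-term portfolio choice; see Guasoni and Robertson (2012), who also show that terminal effects can ruin a stationary policy.

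Finally, $c(\gamma)$ increases from $1/2$ to $\pi^2/8$ as $\gamma$ decreases from $0$ to $-\infty$. The second constant is familiar from Halász's problem on polynomials with a prescribed zero, solved by Lachance, Saff and Varga (1979).

### 1.2 Structure of This Article

Sections 2.1 and 2.2 set up the model and its HJB rate. Section 2.3 constructs the filters, and Section 2.4 turns them into bounds on growth. Formula (1.1) is proved in Section 2.5 and the bounds (1.3) in Section 2.6. Section 3 treats estimation and gives numerical values, and Section 4 concludes.

## 2 Model and Optimisation over a Sliding Window

The letter $K$ denotes constants that may change from line to line and never depend on the horizon $T$.

### 2.1 Model and Window Strategies

Let $B=(B',N)$ be a two-sided standard Brownian motion in $\mathbb R^d\times\mathbb R^m$. Factors, spreads and stocks follow
$$\frac{dF_t}{F_t}=\eta\,dt+\Sigma_0^{1/2}dN_t,\qquad dZ_t=\delta(\theta-Z_t)\,dt+\Sigma^{1/2}dB'_t,\qquad \frac{dS_t}{S_t}=\alpha\,dt+\beta\frac{dF_t}{F_t}+dZ_t .$$
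Here $\delta$ is diagonal with positive entries, $\Sigma$ and $\Sigma_0$ are positive definite, $\beta\in\mathbb R^{d\times m}$ has rank $m<d$, and $Z$ is stationary. The interest rate is $r\ge0$. The factors are not traded. Stock weights $\boldsymbol\pi$ are *market neutral* if $\beta^\top\boldsymbol\pi=0$.

Let $\iota:\mathbb R^d\to\mathbb R^{d+m}$ be the map $x\mapsto(x,0)$, and set
$$X=\Sigma^{-1/2}(Z-\theta),\quad Y=(X,N),\quad D=\Sigma^{-1/2}\delta\,\Sigma^{1/2},\quad \lambda=\iota\,\Sigma^{-1/2}(\alpha+\beta\eta-r\mathbf 1).$$
Then $dY=-\iota DX\,dt+dB$.

We represent a portfolio by $p=(\Sigma^{1/2}\boldsymbol\pi,\Sigma_0^{1/2}\beta^\top\boldsymbol\pi)$. The permitted $p$ form a subspace $E$ of dimension $n$. The market-neutral ones form $E_0=E\cap\operatorname{range}\iota$, of dimension $d-m$. Let $\Pi$ and $\Pi_0$ be the orthogonal projections on $E$ and $E_0$.

For a time interval $I$, let $[\,\cdot\,]_I$ denote the increment over $I$, and put
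$$\ell_I(h;Y)=\int_Ih\cdot dY-\frac12\int_I|h|^2dt .$$
We will use the chain rule $\ell_I(h+h';Y)=\ell_I(h;Y)+\ell_I(h';Y-\int h\,dt)$. The factor $W_I$ by which wealth grows over $I$ satisfies
$$\ln W_I=r|I|+\ell_I(p;Y+\lambda t).$$
With $W_T=W_{[0,T]}$, the logarithm of the certainty equivalent is
$$\mathrm{CE}_T(p)=-\frac1q\ln\mathbb E\,W_T^{-q}.$$

**Definition 2.1.** Let $\mathcal F_t$ be generated by $X_{-L}$ and the increments of $Y$ on $[-L,t]$. A *strategy* is an $E$-valued progressive process with $\int_0^T|p|^2dt<\infty$ almost surely. It is a *window strategy* if $p_t$ is a Borel function of $t$ and of the increments of $Y$ on $[t-L,t]$. This function may depend on $T$ and on all parameters. We write $\mathcal G_t$ for the $\sigma$-field of these increments, and set
$$g_L=\limsup_{T\to\infty}\frac1T\sup_{\text{window strategies}}\mathrm{CE}_T(p).$$

The field $\mathcal G_t$ is exactly the information in the stock and factor returns over $[t-L,t]$. Thus a rule that trains on $L_1$ days of these returns and then trades the cumulated residuals for $L_2$ days is covered, with $L=L_1+L_2$. All our bounds on $g_L$ also hold with $\liminf$ in place of $\limsup$.

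### 2.2 The Hamilton-Jacobi-Bellman Rate

We recall a standard fact (Lancaster and Rodman, 1995). Let $M>0$ and $Q\ge0$ be symmetric, and suppose that every eigenvector of $A$ in $\ker Q$ has an eigenvalue with negative real part. Then
$$A^\top C+CA-CMC+Q=0 \tag{2.1}$$
has a unique symmetric solution for which $A-MC$ is stable, and this solution is continuous in the data.

Take
$$G=\mathbf I+q\Pi,\qquad M=\iota^\top G^{-1}\iota,\qquad A=-MD,\qquad Q=D^\top(\mathbf I-M)D.$$
On $\ker Q$ we have $Ax=-Dx$, so the hypothesis holds. Define $\Lambda=G^{-1}\iota(D+C)$ and $D_*=\iota^\top\Lambda=M(D+C)$. Then $-D_*$ is stable, and (2.1) reads
$$\Lambda^\top G\Lambda=D^\top D. \tag{2.2}$$

Let $b_0$ minimise $|b|^2+q|\Pi(\lambda+b)|^2$ over $b\in\ker\iota^\top$. The first-order condition is $Gb_0+q\Pi\lambda=\iota\bar c$ for some $\bar c\in\mathbb R^d$. Set
$$b_t=b_0-\Lambda X_t,\qquad p^*_t=\Pi(\lambda+b_t),\qquad \xi_t=b_t+\iota DX_t,\qquad dU=dY-b_t\,dt=dB-\xi_t\,dt,$$
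$$V(x)=\tfrac12x^\top Cx-\bar c\cdot x,\qquad g=r+\tfrac12|\Pi\lambda|^2+\frac{\operatorname{tr}C-b_0^\top Gb_0}{2q}.$$
The symbol $b_0$ always means the constant vector just defined. Note that $dX=-D_*X\,dt+\iota^\top dU$.

**Lemma 2.1.** *For every strategy $p$ and every progressive, locally square-integrable $f$,*
$$q\ln W_I+\ell_I(\xi+f;B)=qg|I|+q\,\ell_I(p-p^*;U)+\ell_I(f;U)-[V(X)]_I . \tag{2.3}$$

*Proof.* First let $p=p^*$ and $f=0$. The chain rule gives $\ell(\xi;B)=\ell(b;Y)-\ell(-\iota DX;Y)$. Hence, in $q\ell(p^*;Y+\lambda t)+\ell(\xi;B)$, the coefficient of $dY$ is
$$b+qp^*+\iota DX=\iota(\bar c-CX).$$
By (2.2) and $b_0^\top G\Lambda=0$, the coefficient of $dt$ is
$$\tfrac q2|\Pi\lambda|^2-\tfrac12b^\top Gb+\tfrac12|DX|^2=\tfrac q2|\Pi\lambda|^2-\tfrac12b_0^\top Gb_0 .$$
Itô's formula for $V(X)$ now gives (2.3). The general case follows from the chain rule, since $\lambda+b-p^*$ is orthogonal to $E$. ∎

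**Remark 2.1.** Equation (2.1) is the stationary Riccati equation of Li and Papanicolaou (2019), with $\bar{\mathbf C}=-\frac12\Sigma^{-1/2}C\Sigma^{-1/2}$, and $p^*$ is their steady-state portfolio. We do not use the first rank condition of their Proposition 2.8. That condition cannot hold for $m\ge1$, because its matrix is a projection of rank $d-m$ times $\delta$.

### 2.3 Construction of the Filters

A *kernel* is a real function on $[0,\infty)$ that is $C^1$ on finitely many pieces and decays exponentially together with its derivative. We write
$$\hat h(z)=\int_0^\infty e^{-zs}h(s)\,ds,\qquad (h*dU)_t=\int_{-\infty}^th(t-s)\,dU_s .$$
We need two kernels. The kernel $w$ will describe the trader's departure from $p^*$, and $k$ will describe the least favourable market.

Fix $\varphi\in[0,\psi)$, and set $a=2(\psi-\varphi)/L$ and $\kappa=a/\sqrt q$. Let $u(x)=u(x;z)$ solve
$$u''=(z^2-a^2)u,\qquad u(0)=\sin\varphi,\qquad u'(0)=a\cos\varphi .$$
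Define
$$H_\varrho(z)=e^{-zL/2}\,(zu+u'+\varrho u)\big|_{x=L/2},\qquad H_+=H_{q\kappa},\qquad H_-=H_{-\kappa}.$$

**Lemma 2.2.**

*(a) $H_-(0)=0$, and $H_\pm(z)-z\sin\varphi$ are Laplace transforms of finite signed measures on $[0,L]$. There are kernels $k,w$ with*
$$1-\hat k=\frac{H_+}{z\sin\varphi+a},\qquad 1-\hat w=\frac{H_-}{z\sin\varphi+a},$$
*and*
$$\Delta:=\frac{k(0+)+qw(0+)}{2q}=\frac R{2q}\Big(a\tan\frac\varphi2+\frac{a^2L}4\Big). \tag{2.4}$$

*(b) On the imaginary axis, $|1-\hat k|^2+q|1-\hat w|^2=R$.*

*(c) There is $\rho\in L^1\cap L^\infty([0,\infty))$ with $(1-\hat k)^{-1}=1+\hat\rho$.*

*(d) On the imaginary axis, $e^{-zL/2}u(L/2;z)/\big(H_+(z)H_+(-z)\big)$ is the two-sided Laplace transform of a bounded integrable function that is almost everywhere constant on $(0,L)$.*

*Proof.* (a) For $z=0$ the solution is $u_0(x)=\sin(\varphi+ax)$. Since $\tan\psi=\sqrt q$, it satisfies $u_0'(L/2)=\kappa u_0(L/2)$. Hence $H_-(0)=0$.

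Let $\varpi^2=z^2-a^2$, and let $J_0,J_1$ be the Bessel functions. On $[0,L]$ define
$$j_0(s)=\tfrac12J_0\big(a\sqrt{s(L-s)}\big),\qquad j_1(s)=\frac a2\sqrt{\frac{L-s}s}\;J_1\big(a\sqrt{s(L-s)}\big),$$
and extend both by zero. They are smooth on $[0,L]$, with $j_0(0)=1/2$ and $j_1(0)=a^2L/4$. We use the classical formula (Gradshteyn and Ryzhik, 2007, §6.677)
$$\frac{\sinh\varpi x}{\varpi}=\frac12\int_{-x}^xJ_0\big(a\sqrt{x^2-s^2}\big)e^{-zs}ds .$$
Evaluating it at $x=L/2$ gives the first identity below. Applying $\partial_x+z$ and integrating by parts gives the second:
$$e^{-zL/2}\frac{\sinh(\varpi L/2)}\varpi=\hat j_0,\qquad e^{-zL/2}\Big(\cosh\frac{\varpi L}2+z\frac{\sinh(\varpi L/2)}\varpi\Big)=1-\hat j_1 .$$
Since $u=\sin\varphi\cosh\varpi x+a\cos\varphi\,\varpi^{-1}\sinh\varpi x$, it follows that
$$H_\varrho=\big((z+\varrho)\sin\varphi+a\cos\varphi\big)(1-\hat j_1)+\big(\varrho a\cos\varphi-(a^2+\varrho z)\sin\varphi\big)\hat j_0 . \tag{2.5}$$
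Both $z\hat j_0$ and $z\hat j_1$ are transforms of measures on $[0,L]$ with smooth densities and atoms only at the endpoints. This proves the claim about measures and the existence of $k$ and $w$. As $z\to+\infty$, (2.5) gives
$$z\Big(1-\frac{H_\varrho}{z\sin\varphi+a}\Big)\to a\tan\frac\varphi2+\frac{a^2L}4-\frac\varrho2,$$
which yields (2.4).

(b) For $z=i\omega$ the solution $u$ is real, and $u'^2+(\omega^2+a^2)u^2$ is independent of $x$. The cross terms cancel and $q\kappa^2=a^2$, so
$$|H_+|^2+q|H_-|^2=R\big(u'^2+(\omega^2+a^2)u^2\big)=R(\omega^2\sin^2\varphi+a^2).$$

(c) Suppose that $H_+(z)=0$. Then $u(L/2)\ne0$, since otherwise $u'(L/2)=0$ and $u\equiv0$. The ratio $\tilde u=u/u_0$ is smooth on $[0,L/2]$ and satisfies $(u_0^2\tilde u')'=z^2u_0^2\tilde u$. The quantity $u_0^2\tilde u'$ vanishes at $0$ and equals $-(z+R\kappa)uu_0$ at $L/2$. Multiplying by the conjugate of $\tilde u$ and integrating, we get
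$$z^2\int_0^{L/2}|u|^2dx+(z+R\kappa)|u(L/2)|^2+\int_0^{L/2}u_0^2|\tilde u'|^2dx=0 .$$
So $z$ is a root of a quadratic with positive coefficients, and $\operatorname{Re}z<0$.

The Paley-Wiener theorem states that if $k\in L^1$ and $1-\hat k$ has no zero in $\operatorname{Re}z\ge0$, then $(1-\hat k)^{-1}=1+\hat\rho$ with $\rho\in L^1([0,\infty))$. Finally, $\rho=k+k*\rho$ is bounded.

(d) By (c), $1/H_+$ is the transform of a finite measure on $[0,\infty)$. The expression in (d) equals $(R\kappa)^{-1}(\hat w-\hat k)(1+\hat\rho)/H_+(-z)$, so it is the transform of a bounded integrable function. Because $u$ is even in $z$,
$$2z\,\frac{e^{-zL/2}u(L/2;z)}{H_+(z)H_+(-z)}=\frac1{H_+(-z)}-\frac{e^{-zL}}{H_+(z)} .$$
The distributional derivative of that function is therefore supported in $(-\infty,0]\cup[L,\infty)$. ∎

Property (b) has the following pathwise form. Like Lemma 2.1, it uses only Itô calculus. Both lemmas therefore remain valid under the law $\nu$ of Section 2.4, where $U$ is again a Brownian motion plus a stationary Gaussian drift.

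**Lemma 2.3.** *Let $\Pi'$ be an orthogonal projection of rank $n'$. Put $\Phi=\Phi(k)+q\Phi(w)$, where*
$$\Phi_t(h)=\int_t^\infty\Big|\int_{-\infty}^th(s'-s)\,\Pi'dU_s\Big|^2ds'.$$
*Then*
$$q\,\ell_I(\Pi'w*dU;U)+\ell_I(\Pi'k*dU;U)=-qn'\Delta|I|+\tfrac12[\Phi]_I . \tag{2.6}$$

*Proof.* Let $h^\sharp(s)=\int_0^\infty h(s')h(s'+s)\,ds'$. Itô's formula and the stochastic Fubini theorem give
$$d\Phi_t(h)=-|\Pi'h*dU|^2dt+2(\Pi'h^\sharp*dU)\cdot dU+n'h^\sharp(0)\,dt .$$
Hence
$$\ell_I(\Pi'h*dU;U)=\int_I\big(\Pi'(h-h^\sharp)*dU\big)\cdot dU-\tfrac{n'}2h^\sharp(0)|I|+\tfrac12[\Phi(h)]_I .$$
The even extension of $h-h^\sharp$ has Fourier transform $1-|1-\hat h|^2$. By Lemma 2.2(b), $(k-k^\sharp)+q(w-w^\sharp)=0$ almost everywhere, so the stochastic integrals cancel. Letting $s\downarrow0$ in the same identity gives $k^\sharp(0)+qw^\sharp(0)=2q\Delta$. ∎

### 2.4 Verification

Our candidate portfolio is
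$$p^\circ=p^*+\Pi\,w*dU .$$
The next two lemmas also hold, with the same proofs, for the trivial choice $k=w=0$, $\Delta=0$.

**Lemma 2.4.** *Suppose that $p^\circ$ is a strategy, and let $0<q_0<q$. There is $\tau>0$ such that, for all $T\ge2\tau$, the tapered strategy $\min\{1,t/\tau,(T-t)/\tau\}\,p^\circ_t$ satisfies*
$$-\frac1{q_0}\ln\mathbb E\,W_T^{-q_0}\ge(g-n\Delta)T-K .$$

*Proof.* Take $\Pi'=\Pi$, $f=\Pi k*dU$ and $\Theta=|V(X)|+\frac12\Phi$. By (2.3) and (2.6), the wealth $W^\circ$ of $p^\circ$ satisfies
$$-q\ln W^\circ_{[s,t]}+q(g-n\Delta)(t-s)\le\ell_{[s,t]}(\xi+f;B)+\Theta_s+\Theta_t .$$
The taper is the average, over $s\in[0,\tau]$, of the indicators of $I_s=[s,s+T-\tau]$. Log-wealth is concave in the strategy and $r\ge0$, so $\ln W_T\ge\tau^{-1}\int_0^\tau\ln W^\circ_{I_s}ds$. Therefore
$$-q\ln W_T+q(g-n\Delta)(T-\tau)\le A_1+A_2,$$
where
$$A_1=\frac1\tau\int_0^\tau\ell_{I_s}(\xi+f;B)\,ds,\qquad A_2=\frac1\tau\int_0^\tau(\Theta_s+\Theta_{s+T-\tau})\,ds .$$
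Stochastic exponentials have mean at most one, so Jensen's inequality gives $\mathbb Ee^{A_1}\le1$. By Hölder's inequality, it remains to bound $\mathbb E\exp\big(q_0A_2/(q-q_0)\big)$ uniformly in $T$.

We have $\Theta_t\le K(1+\|\Xi_t\|^2)$, where $\Xi$ is a Hilbert-space-valued moving average of $dB$ with an exponentially decaying kernel. Thus $\int_0^\tau\|\Xi_t\|^2dt=\sum_i\sigma_i\epsilon_i^2$, with independent standard normal $\epsilon_i$ and $\sum_i\sigma_i<\infty$. Young's convolution inequality bounds $\sup_i\sigma_i$ independently of $\tau$. Any given exponential moment of $\tau^{-1}\int_0^\tau\Theta_t\,dt$ is therefore finite once $\tau$ is large. Stationarity and the Cauchy-Schwarz inequality finish the proof. ∎

For the opposite bound, let $\nu$ be the stationary Gaussian law under which, for a Brownian motion $B^\nu$,
$$dU=dB^\nu+\Pi_0(\rho*dB^\nu)\,dt,\qquad dX=-D_*X\,dt+\iota^\top dU,\qquad dY=b_t\,dt+dU .$$
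Put $\zeta=\Pi_0(w-k)*dU$.

**Lemma 2.5.** *Every strategy $p$ satisfies, with $K$ independent of $p$,*
$$\mathrm{CE}_T(p)\le K+\big(g-(d-m)\Delta\big)T+\frac12\int_0^T\Big(\mathbb E_\nu|\zeta_t|^2-\mathbb E_\nu\big|\zeta_t+\Pi_0(p_t-p_t^\circ)\big|^2\Big)dt . \tag{2.7}$$

*Proof.* All functionals $\ell$ are taken over $[0,T]$. Let $f=\Pi_0k*dU$ and $e=p-p^*$. By Lemma 2.2(c), $dU=dB^\nu+f\,dt$, so $B$ has drift $\xi+f$ under $\nu$. Also, $X_{-L}$ is a non-degenerate Gaussian vector under both laws. By Girsanov's theorem, the relative entropy $\mathcal H$ of $\nu$ with respect to $\mathbb P$ on $\mathcal F_T$ satisfies
$$\mathcal H\le K+\tfrac12\mathbb E_\nu\int_0^T|\xi+f|^2dt=K+\mathbb E_\nu\ell(\xi+f;B).$$

For any progressive $h$ with $\int_0^T|h|^2dt<\infty$, and $0<\varepsilon<1$,
$$\ell(h;B^\nu)=\varepsilon^{-1}\ell(\varepsilon h;B^\nu)-\tfrac{1-\varepsilon}2\int_0^T|h|^2dt .$$
Since $\mathbb E_\nu e^{\ell(\varepsilon h;B^\nu)}\le1$, letting $\varepsilon\downarrow0$ gives $\mathbb E_\nu\ell(h;B^\nu)\le-\frac12\mathbb E_\nu\int_0^T|h|^2dt$, where the value $-\infty$ is allowed.

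Jensen's inequality gives $q\,\mathrm{CE}_T\le q\,\mathbb E_\nu\ln W_T+\mathcal H$. We insert (2.3), and use the stationarity of $X$ and the identity $\ell(e;U)=\ell(f;U)+\ell(e-f;B^\nu)$. This yields
$$q\,\mathrm{CE}_T\le K+qgT+R\,\mathbb E_\nu\ell(f;U)-\frac q2\int_0^T\mathbb E_\nu|e-f|^2dt .$$
Taking expectations in (2.6) with $\Pi'=\Pi_0$ gives
$$R\,\mathbb E_\nu\ell(f;U)=-q(d-m)\Delta T+\frac q2\int_0^T\mathbb E_\nu|\zeta|^2dt .$$
Since $\Pi_0(e-f)=\zeta+\Pi_0(p-p^\circ)$, we obtain (2.7). ∎

We now combine the lemmas. To bound the rate at a given risk aversion from below, apply Lemma 2.4 to the candidate built for a slightly larger $q$, and let the excess tend to zero. With $k=w=0$, this and (2.7) confirm that $g$ is the optimal rate when there is no window restriction.

Suppose next that $\varphi$ is chosen continuously in $q$, and that $p^\circ$ is a window strategy for every $q$. For any window strategy $p$, the difference $p_t-p_t^\circ$ is $\mathcal G_t$-measurable. Conditional expectation minimises mean-square error, so
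$$g-n\Delta\;\le\;g_L\;\le\;g-(d-m)\Delta+\tfrac12\,\mathbb E_\nu\big|\mathbb E_\nu[\zeta_0\mid\mathcal G_0]\big|^2 . \tag{2.8}$$

### 2.5 Exact Solution for a Common Speed

**Proposition 2.1.** *Let $\gamma<0$ and $\delta=\delta_0\mathbf I$, and impose market neutrality. Then*
$$g=r+\tfrac12|\Pi\lambda|^2+\frac{(d-m)\delta_0}{2(1+\sqrt R)}, \tag{2.9}$$
*and (1.1) holds for every $L>0$.*

*Proof.* Here $E=E_0$, $b_0=0$ and $D=\delta_0\mathbf I$. Substitution shows that $C=\delta_0(\sqrt R-1)\iota^\top\Pi\iota$ is the stabilising solution of (2.1), which gives (2.9).

Put $\delta_*=\delta_0/\sqrt R$. For a unit vector $v\in E$, the coordinate $X^v=v\cdot Y$ satisfies
$$v\cdot dU=dX^v+\delta_*X^vdt,\qquad v\cdot p^*=v\cdot\lambda-\delta_*X^v .$$
Choose $\varphi$ by (1.2). That equation says precisely that $a=\delta_*\sin\varphi$, so $z\sin\varphi+a=(z+\delta_*)\sin\varphi$.

The process $v\cdot(p^\circ-\lambda)$ is obtained from $X^v$ through the transfer function
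$$-\delta_*+(z+\delta_*)\hat w(z)=z-\frac{H_-(z)}{\sin\varphi}.$$
By Lemma 2.2(a), this is the transform of a measure on $[0,L]$ with total mass zero. Hence $p^\circ$ is a window strategy.

Under $\nu$, the continuous function $s\mapsto\operatorname{Cov}_\nu(v\cdot\zeta_0,X^v_{-s})$ has transform
$$\frac{\hat w(z)-\hat k(z)}{(1-\hat k(z))(1-\hat k(-z))(\delta_*-z)}=R\kappa\sin\varphi\;\frac{e^{-zL/2}u(L/2;z)}{H_+(z)H_+(-z)} .$$
By Lemma 2.2(d) it is constant on $[0,L]$. So $v\cdot\zeta_0$ is uncorrelated with the increments of $X^v$ in the window. It is also independent of the components of $Y$ orthogonal to $v$. The variables are jointly Gaussian and $\zeta_0$ is centred, so $\mathbb E_\nu[\zeta_0\mid\mathcal G_0]=0$.

Now (2.8) gives $g-g_L=(d-m)\Delta$. Inserting $a=\delta_*\sin\varphi$ and $aL/2=\psi-\varphi$ into (2.4) yields (1.1). ∎

### 2.6 Arbitrary Speeds and Correlations

**Proposition 2.2.** *Let $\gamma<0$. In both the market-neutral problem ($n=d-m$) and the unconstrained problem ($n=d$), there is a constant $K$, depending on the model and on $\gamma$, such that for all $L>0$,*
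$$\frac{(d-m)\,c(\gamma)}L-\frac K{L^2}\le g-g_L\le\frac{n\,c(\gamma)}L .$$

*Proof.* Take $\varphi=0$, so that $a=2\psi/L$. Then (2.4) gives $\Delta=R\psi^2/(2qL)=c(\gamma)/L$. By (2.5), $k=j_1-q\kappa j_0$ and $w=j_1+\kappa j_0$. Explicitly, for $0\le s\le L$,
$$w(s)=\frac\psi L\left[\sqrt{\frac{L-s}s}\,J_1\Big(\frac{2\psi}L\sqrt{s(L-s)}\Big)+\frac1{\sqrt q}\,J_0\Big(\frac{2\psi}L\sqrt{s(L-s)}\Big)\right]. \tag{2.10}$$
Since $H_-(0)=0$, we have $\int_0^Lw=1$. Consequently
$$p^\circ_t=\Pi\Big(\lambda-\Lambda\int_0^Lw(s)(X_t-X_{t-s})\,ds+(w*dY)_t\Big), \tag{2.11}$$
which is a window strategy. By (2.8), it remains to show that $\mathbb E_\nu[v\cdot\zeta_0\mid\mathcal G_0]$ has $L^2$ norm at most $K/L$ for each unit vector $v\in E_0$.

There is $y\in\mathbb R^d$, independent of $L$, with $\Lambda y=v$. Indeed, $Gv=Rv$ lies in the range of $\iota$, and $D+C=M^{-1}D_*$ is invertible. It follows that $\iota^\top v=D_*y$.

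We have $\operatorname{Cov}_\nu(v\cdot\zeta_0,dU_s)=\chi(-s)\,v\,ds$, where $\chi$ is $R\kappa a$ times the function of Lemma 2.2(d). Thus $\chi$ equals a constant $\chi_0$ on $(0,L)$. Each of $k$, $w$ and $\chi$ has the form $L^{-1}h(\cdot/L)$ with $h$ independent of $L$, so $|\chi|\le K/L$.

Let
$$x(s)=\operatorname{Cov}_\nu(v\cdot\zeta_0,X_s)=\int_{-\infty}^se^{-D_*(s-s')}D_*y\,\chi(-s')\,ds' .$$
The vector $y'=x(-L)-\chi_0y$ satisfies $|y'|\le K/L$. On $[-L,0]$ we have $x(s)=\chi_0y+e^{-D_*(s+L)}y'$, and hence
$$\operatorname{Cov}_\nu(v\cdot\zeta_0,dY_s)=\big(\chi_0v-\Lambda x(s)\big)ds=-\Lambda e^{-D_*(s+L)}y'\,ds . \tag{2.12}$$

Let $\nu_*$ be the law $\nu$ for $k=0$, and let $\Gamma>0$ be the covariance of $X_0$ under $\nu_*$. The right-hand side of (2.12) equals $\operatorname{Cov}_{\nu_*}(y'\cdot\Gamma^{-1}X_{-L},dY_s)$. So every linear combination $\Upsilon$ of increments of $Y$ on $[-L,0]$ satisfies
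$$\operatorname{Cov}_\nu(v\cdot\zeta_0,\Upsilon)^2\le(y'\cdot\Gamma^{-1}y')\operatorname{Var}_{\nu_*}\Upsilon .$$
Up to a constant, $\Upsilon$ is the same linear functional of $dU$ under both laws. The spectral density of $dU$ is $1$ under $\nu_*$. Under $\nu$ it is $1$ on $E_0^\perp$ and $|1-\hat k|^{-2}\ge1/R$ on $E_0$, by Lemma 2.2(b). Hence $\operatorname{Var}_{\nu_*}\Upsilon\le R\operatorname{Var}_\nu\Upsilon$.

Gaussian conditional expectation is orthogonal projection, so
$$\mathbb E_\nu\big|\mathbb E_\nu[v\cdot\zeta_0\mid\mathcal G_0]\big|^2\le R\,y'\cdot\Gamma^{-1}y'\le K/L^2 . \qquad∎$$

**Remark 2.2.** Rule (2.11) makes two changes to the steady-state portfolio. It replaces $\theta$ by the average of $Z$ with weights (2.10), and it adds a trend-following term with the same weights. As $\gamma\uparrow0$, the weights tend to $1/L$. The rate $g-n\,c(\gamma)/L$ is guaranteed, to any given accuracy, by using this rule with a slightly larger $q$ and the taper of Lemma 2.4.

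## 3 Parameter Estimation and Numerical Illustration

### 3.1 Unknown Mean and Unknown Intercept

**Remark 3.1.** Propositions 2.1 and 2.2 also describe a trader who sees the levels of $Z$ in the window, does not know $\theta$, and maximises $\inf_\theta\mathrm{CE}_T$. Our strategies do not involve $\theta$, so they remain available. For the converse, average (2.7) over $\theta\sim\mathcal N(0,s^2\mathbf I)$. Adjoining $\theta+\Sigma^{1/2}X_t$ to $\mathcal G_t$ changes the Gaussian conditional expectation of $\zeta_t$ by $O(1/s)$ in $L^2$. Letting $s\to\infty$ recovers (2.8).

An unknown intercept costs strictly more for long windows, because $c(\gamma)<\pi^2/8<2$.

**Proposition 3.1.** *Let $\gamma<0$ and impose market neutrality. Consider rules that are Borel functions of $t$ and of the returns on $[t-L,t]$, and that may depend on $T$ and on every parameter except $\alpha$. There is $K$ such that, for all $L\ge1$,*
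$$\liminf_{T\to\infty}\;\inf_{\text{rules}}\;\sup_{\alpha\in\mathbb R^d}\Big(g-\frac{\mathrm{CE}_T}T\Big)\ge\frac{2(d-m)}L-\frac K{L^2}.$$

*Proof.* Write $\lambda=\iota\lambda'$, so that $p^*_t=\Pi\iota(\lambda'-D_*X_t)$. Lemma 2.5 with $k=w=0$ gives
$$\mathrm{CE}_T\le K'+gT-\frac12\int_0^T\mathbb E_{\nu_*}|p_t-p^*_t|^2dt .$$
The constant $K'$ is independent of $T$ and, since $b_0=0$, of $\alpha$. Under $\nu_*$ the factor returns are independent of $X$.

We average this bound over a standard Gaussian $\lambda'$. Let $y$ be another, independent, standard Gaussian vector. Reveal to the trader the path $O_s=y+\lambda's+X_{t-L+s}$, $0\le s\le L$, which together with the factor returns determines the stock returns. It satisfies
$$dO_s+D_*O_s\,ds=(c_0+c_1s)\,ds+\iota^\top dU_{t-L+s},\qquad c_0=\lambda'+D_*y,\quad c_1=D_*\lambda'.$$
The quantity to be estimated is $\lambda'-D_*X_t=c_0+c_1L-D_*O_L$.

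Given $O_0$, the pair $(c_0,c_1)$ is Gaussian, with a non-singular covariance independent of $L$. Observing the path adds $\mathcal M\otimes\mathbf I$ to its precision, where
$$\mathcal M=\begin{pmatrix}L&L^2/2\\L^2/2&L^3/3\end{pmatrix}.$$
For $L\ge1$ the least eigenvalue of $\mathcal M$ is at least a constant times $L$. The posterior precision is therefore at most $(1+K/L)\,\mathcal M\otimes\mathbf I$. Since $(1,L)\mathcal M^{-1}(1,L)^\top=4/L$, the averaged value of $\mathbb E_{\nu_*}|p_t-p_t^*|^2$ is at least $4(d-m)/(L+K)$. ∎

### 3.2 Failure of the Flat Average

Li and Papanicolaou (2019) estimate $\theta$ by the time average of $Z$ over the training window. We isolate this step and keep all other parameters exact. With training length $L$ and testing length $L'$, the portfolio is
$$p^{\mathrm{flat}}_t=p^*_t+\Pi\Lambda\,\frac1L\int_{t'-L}^{t'}X_s\,ds,\qquad t'=L'\lfloor t/L'\rfloor .$$

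**Proposition 3.2.** *Let $\gamma<-\pi^2/4$. In either problem there is $L_0$ such that, whenever $L\ge L_0$ and $0<L'\le L/2$, we have $\mathrm{CE}_T(p^{\mathrm{flat}})=-\infty$ for all sufficiently large $T$. The same holds after tapering with any fixed $\tau$. In the setting of Proposition 2.1, the condition $L\ge L_0$ can be replaced by*
$$\frac{4q}{\pi^2}>1+\frac{\pi^2R}{(\delta_0L)^2}. \tag{3.1}$$

*Proof.* Let $x$ be a smooth $\mathbb R^d$-valued path supported in $(\tau,T-\tau-L-L')$. Shift $X$ by $sx$, where $s\in\mathbb R$, and leave $N$ fixed. This shifts $dU$ by $s\upsilon\,dt$ and $p-p^*$ by $se$, where
$$\upsilon=\iota\dot x+\Lambda x,\qquad e_t=\Pi\Lambda\,\frac1L\int_{t'-L}^{t'}x .$$
The shifted law has relative entropy $\frac{s^2}2\int|\dot x+Dx|^2dt$ with respect to $\mathbb P$. Apply Jensen's inequality as in Lemma 2.5, and collect the terms in $s^2$ using (2.3) with $f=0$. This gives
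$$q\,\mathrm{CE}_T\le s^2\mathcal Q+O(1+|s|),\qquad \mathcal Q=\int_0^T\Big(\tfrac12|\upsilon|^2+q\,e\cdot\upsilon-\tfrac q2|e|^2\Big)dt .$$
It suffices to find $x$ with $\mathcal Q<0$ and let $s\to\infty$.

Take a unit vector $v\in E_0$ and $y$ with $\Lambda y=v$, as in Section 2.6. Let $\omega=\pi/L$ and $x(t)=y\cos\omega t$, cut off smoothly over a unit interval at each end. Away from the ends,
$$\upsilon=v\cos\omega t-\omega\,\iota y\sin\omega t,\qquad e=\tfrac2\pi\,v\sin\omega t' .$$
Since $0<2\omega L'\le\pi$, the values $\exp(2i\omega t')$ average to zero over the refresh times. The long-run averages of $|\upsilon|^2$ and $|e|^2$ are therefore $\frac12(1+\omega^2|y|^2)$ and $2/\pi^2$. The long-run average of $e\cdot\upsilon$ is
$$-\frac1{\pi L'}\int_0^{L'}\big(\sin\omega t+\omega\,(v\cdot\iota y)\cos\omega t\big)dt\le\frac{\max\{0,-v\cdot\iota y\}}L .$$
Hence
$$\limsup_{T\to\infty}\frac{\mathcal Q}T\le\frac14\Big(1+\frac{\pi^2|y|^2}{L^2}\Big)-\frac q{\pi^2}+\frac qL\max\{0,-v\cdot\iota y\},$$
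which is negative for large $L$. In the setting of Proposition 2.1 we have $\iota y=\sqrt R\,v/\delta_0$, and the bound is negative exactly when (3.1) holds. ∎

For $\gamma=-70$, condition (3.1) holds as soon as $\delta_0L\ge5.1$.

### 3.3 Size of the Loss

The last term of (2.9) is the growth due to mean reversion, since the other two are earned by the constant portfolio $\Pi\lambda$. By Proposition 2.1, the fraction of this term that every window strategy must lose is
$$\frac{2(1-\cos\varphi)+(\psi-\varphi)\sin\varphi}{2(1-\cos\psi)} . \tag{3.2}$$
As $\gamma\uparrow0$, it tends to $2/(2+\delta_0L)$.

In the backtests of Li and Papanicolaou (2019), training and testing together span 200 to 266 days, and the reported mean-reversion times lie between about 3 and 12 days. Table 3.1 evaluates (3.2) in this range. Its entries are model values and do not come from market data.

| $1/\delta_0$ (days) | $\gamma=-70$, $L=200$ | $\gamma=-70$, $L=266$ | $\gamma\uparrow0$, $L=266$ |
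|---|---|---|---|
| 5 | 35.3% | 28.7% | 3.6% |
| 8 | 47.6% | 39.9% | 5.7% |
| 11 | 56.3% | 48.5% | 7.6% |

*Table 3.1: Unavoidable loss of mean-reversion growth for market-neutral portfolios with a common speed.*

Equation (1.2) explains the difference between the columns: the window has to be compared with $\sqrt{1-\gamma}$ mean-reversion times. Keeping the loss at 10% requires $\delta_0L=18$ as $\gamma\uparrow0$, but $\delta_0L\approx185$ for $\gamma=-70$. With an eight-day mean-reversion time, the latter is almost six years of trading days.

## 4 Conclusion

For $\gamma<0$, a sliding window puts a ceiling on growth that no choice of estimator can lift. Under market neutrality we have computed this ceiling exactly when the spreads share a speed, and up to $O(L^{-2})$ in general. The weighting of the window matters, since Bessel weights give the optimal leading constant where the flat plug-in rule can have expected utility $-\infty$.

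Two constants remain undetermined. For unconstrained portfolios we have only placed the leading coefficient between $(d-m)c(\gamma)$ and $d\,c(\gamma)$. For an unknown intercept we have only proved a lower bound.

## References

Avellaneda, M. and Lee, J.-H. (2010). Statistical arbitrage in the US equities market. *Quantitative Finance* 10, 761–782.

Dolinsky, Y. (2025). Exponential utility maximization with delay in a continuous time Gaussian framework. *Systems & Control Letters* 206, 106270.

Dolinsky, Y. (2026). Long-horizon investment with delayed information in a mean-reverting market. arXiv:2610.21447.

Dolinsky, Y. and Zuk, O. (2023). Exponential utility maximization in a discrete time Gaussian framework. *SIAM Journal on Financial Mathematics* 14, SC31–SC41.

Eccles, D. J. and Lee, R. (2026). Portfolio optimization with interacting fast and slow latent drift factors. arXiv:2607.01705.

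Gradshteyn, I. S. and Ryzhik, I. M. (2007). *Table of Integrals, Series, and Products*, 7th edition. Academic Press.

Guasoni, P. and Robertson, S. (2012). Portfolios and risk premia for the long run. *Annals of Applied Probability* 22, 239–284.

Krainak, J., Speyer, J. and Marcus, S. (1982). Static team problems, Part I: Sufficient conditions and the exponential cost criterion. *IEEE Transactions on Automatic Control* 27, 839–848.

Lachance, M., Saff, E. B. and Varga, R. S. (1979). Inequalities for polynomials with a prescribed zero. *Mathematische Zeitschrift* 168, 105–116.

Lancaster, P. and Rodman, L. (1995). *Algebraic Riccati Equations*. Oxford University Press.

Lee, S. and Papanicolaou, A. (2016). Pairs trading of two assets with uncertainty in co-integration's level of mean reversion. *International Journal of Theoretical and Applied Finance* 19.

Li, T. N. and Papanicolaou, A. (2019). Statistical arbitrage for multiple co-integrated stocks. arXiv:1908.02164, version of July 2021.

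Lorig, M., Zhou, Z. and Zou, B. (2019). A mathematical analysis of technical analysis. *Applied Mathematical Finance* 26, 38–68.

Vikalo, H. et al. (2000). Exponential-quadratic optimal signal reconstruction in noisy filter banks. *Proceedings of SPIE*.

Zhu, Y. and Zhou, G. (2009). Technical analysis: An asset allocation perspective on the use of moving averages. *Journal of Financial Economics* 92, 519–544.
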